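\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Cooperative Localization of Heterogeneous Measurement Swarms without Sensor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies cooperative localization (CL) in a swarm whose sensors are unknown. The robots have exact odometry and visit random waypoints in open sets of poses, which may be small. About each sensor we know only which robots can influence it, and that the law of its reading is unchanged when all robots undergo the same rigid motion. This invariance yields a linear observation equation of the same form for every sensor. The equation is complete: in $SE(2)$ and $SE(3)$, a robot is globally localizable without sensor models exactly when it is locally localizable with perfect ones. For two-robot sensors, this happens exactly when links that respond to relative position join it to the anchor, regardless of their directions. For flying robots that rotate only in yaw, the same holds for heading and horizontal position, while height requires some knowledge of the sensors. If every robot is localizable, a distributed estimator with fixed memory converges from any initial value, at rate $k^{-1/2}$ in probability after $k$ readings. For sensors with a regular likelihood in $SE(3)$, a centralized second stage using common half-turns of the swarm attains the Cram\'er--Rao bound computed with known models for the same motion.
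\end{abstract}

\section{Introduction}
Cooperative localization (CL) lets a swarm without external positioning express every robot's pose in the frame of one anchor robot. The sensors in such a swarm are seldom alike. They may also be biased, distorted, quantized or damaged in ways that nobody has modeled.

Existing CL methods start from the formula of a particular measurement. There are theories for static bearing networks \cite{zhao}, for moving pairs with ranges or bearings \cite{trawny}, and for moving teams with self-displacements \cite{chen}. Recent results treat angles under rigidity conditions \cite{liang,presenza} and give closed-form estimators for bearings \cite{de}. The closest work is that of Ze \emph{et al.} \cite{ze}, who consider robots that translate in space and rotate in yaw. They derive a linear regression for relative localization (RL) separately for ranges, bearings and relative positions. They then obtain CL on weakly connected measurement graphs, assuming a rank condition on each link. Their convergence theorems require exact readings, and bounded noise gives bounded errors. They suggest that other measurements can be treated in a similar way.

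In all these methods, a new sensor needs a new derivation, and the guarantees depend on its model being correct. This leaves two questions. For which sensors is weak connectivity enough? And how much must be known about a sensor in order to use it?

We answer both for arbitrary relative sensors, under exact odometry and random excitation. Think of a reading as a potential energy between robots. A common rigid motion does not change it, so the forces and torques that it induces sum to zero. Each robot's force and torque, in its own odometry frame, can be estimated by correlating the reading with its excitation. The balance law is then linear in the unknown transformations between frames. The results are as follows.
\begin{enumerate}
\item One observation equation holds for every sensor, and a fixed number of random features captures all of its constraints (Theorem~\ref{t1}).
\item Localizability without models is equivalent to local localizability with perfect models (Theorem~\ref{t2}). For two-robot sensors, the exact condition is weak connectivity through links that respond to position. Height in the yaw-only model is an exception, treated in Proposition~\ref{height}.
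\item For localizable swarms, a distributed estimator converges globally at rate $k^{-1/2}$ under unknown noise (Theorem~\ref{t3}).
\item For regular likelihoods, suitable common motions and a centralized second stage, ignorance of the sensors costs no asymptotic accuracy in $SE(3)$, and arbitrarily little in the plane (Theorem~\ref{t4}).
\end{enumerate}
As an example, one uncalibrated one-bit power detector on the anchor can localize a swarm in which no other robot has a relative sensor.

Several ingredients have precedents. Estimating averaged gradients by integration by parts is due to Stoker \cite{stoker}, and random Fourier features to Rahimi and Recht \cite{rahimi}. Symmetry algebras are computed as null spaces in \cite{cahill}, and symmetries of regression functions are estimated in \cite{christie}. Recovering geometry from uninterpreted signals is the theme of \cite{philipona,censi}. Dithering is used for distance-only formation control in \cite{suttner}, and frames are matched through their twists in hand--eye calibration \cite{park}. Theorem~\ref{t4} follows the pattern of adaptive estimation \cite{bickel,newey}. We know of no earlier localizability criterion or CL estimator for arbitrary unknown sensors.

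\textbf{Notations:} Operations on tuples of poses are entrywise, and tuples are restricted to the relevant robots without comment. Integrals over poses use left Haar measure. The Lie algebra $\fg=\mathfrak{se}(d)$ of twists $(\omega,v)$ is identified with $\R^n$, where $n=d(d+1)/2$. For a tuple $\xi$ of twists,
\[
D_\xi f(a)=\tfrac{d}{dt}f(e^{t\xi}a)\big|_{t=0}.
\]
These operators satisfy $D_{[\xi,\eta]}=-[D_\xi,D_\eta]$. The norm $\|\cdot\|$ is the Frobenius norm, and $O_P$ denotes order in probability.

\section{Preliminaries and problem formulation}
\subsection{Robot model}
The robots are indexed by $V=\{0,\dots,N\}$, and robot $0$ is the anchor. Their poses lie in one of three groups $G$:
\begin{itemize}
\item the \emph{spatial model} $SE(3)$, with $d=3$;
\item the \emph{planar model} $SE(2)$, with $d=2$;
\item the \emph{yaw model} $SE(2)\times\R$ of \cite{ze}, with $d=2$.
\end{itemize}
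At sampling instant $k$, robot $i$ has pose
\[
x_i(k)=g_i\,a_i(k).
\]
Here $a_i(k)\in G$ is known from odometry, and the constant $g_i\in G$ is the unknown pose of its odometry frame, with $g_0=I$. The position of the robot is denoted by $p_i$.

In the yaw model we write $g_i=(\bar g_i,h_i)$, where $\bar g_i\in SE(2)$ and $h_i$ is the height. In the other models $\bar g_i=g_i$. Define
\[
A_i=\Ad_{\bar g_i^{-1}}\in\R^{n\times n}.
\]
If $\bar g_i$ has rotation $R$ and translation $t$, then for $d=3$ and $d=2$, respectively,
\begin{equation}\label{adj}
A_i=\begin{bmatrix}R^T&0\\-R^T[t]_\times&R^T\end{bmatrix},\qquad
A_i=\begin{bmatrix}1&0\\R^Tt^\perp&R^T\end{bmatrix},
\end{equation}
where $t^\perp=(-t_2,t_1)^T$. Thus $A_i$ determines $\bar g_i$. Given an estimate of $A_i$, we project its lower right block onto $SO(d)$ and then read $t$ from its lower left block. This map is Lipschitz near $A_i$.

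\subsection{Measurement topology and communication topology}
There are finitely many sensors. Sensor $s$ has a known \emph{scope} $I_s\subseteq V$, which contains its owner and every robot that may influence its reading $y_s(k)\in\R^{m_s}$. The owner exchanges messages with the other robots in $I_s$. Scopes of size two give the directed measurement graph and undirected communication graph of \cite{ze}. Readings whose joint statistics are to be used are grouped into one sensor.

\begin{assumption}\label{a1}
Given the past and the current poses, $y_s(k)$ has law $P_s(\cdot\mid x(k))$. The Borel kernel $P_s$ depends only on the poses in $I_s$, and
\[
P_s(\cdot\mid cx)=P_s(\cdot\mid x)\quad\text{for all }c\in G,
\]
where $cx=(cx_i)_{i\in I_s}$.
\end{assumption}

Nothing else is assumed about $P_s$. It may be deterministic or discontinuous, have heavy tails, or mix the signals of several robots without identifying them. The assumption does exclude readings that depend on the fixed environment. In the spatial model, it also excludes dependence on the direction of gravity.

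\begin{assumption}\label{a2}
Each waypoint $a_i(k)$ is drawn from a known smooth, compactly supported density $\rho_i$ on $G$, independently of the other robots and of the past.
\end{assumption}

The supports may be arbitrarily small, and the paths between waypoints are irrelevant. A nonnegative function with $|f''|\le C$ satisfies $(f')^2\le2Cf$. Hence $(D_X\rho_i)^2/\rho_i$ is bounded for each $X\in\fg$, and
\begin{equation}\label{fisher}
\E\,(D_X\log\rho_i)^2<\infty .
\end{equation}
For $\epsilon\ge0$ let $U^\epsilon=\prod_i\{\rho_i>\epsilon\}$, and let $U=U^0$.

\subsection{Objective of RL and CL}
RL estimates $g_j^{-1}g_i$ for two robots that share a sensor. CL estimates every $g_i$. The real-time pose relative to the anchor is then $a_0(k)^{-1}g_ia_i(k)$, where the anchor's odometry is relayed through the network.

A \emph{hypothesis} $(g',P')$ consists of frames with $g_0'=I$ and kernels satisfying Assumption~\ref{a1}. It is \emph{$\epsilon$-equivalent} to the truth if
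\[
P'_s(\cdot\mid g'a)=P_s(\cdot\mid ga)
\]
for every $s$ and almost every $a\in U^\epsilon$.

\begin{definition}\label{def}
Robot $i$ is \emph{localizable without models} if, for some $\epsilon>0$, every $\epsilon$-equivalent hypothesis has $\bar g_i'=\bar g_i$. It is \emph{locally localizable with models} if, for some $\epsilon>0$, this holds for all $\epsilon$-equivalent hypotheses with $P'=P$ and $g'$ sufficiently close to $g$.
\end{definition}

Taking $\epsilon>0$ prevents a known model from exploiting its behavior on the boundary of the explored region.

We next describe the motions that a sensor cannot detect. Let $\fh_s^\epsilon$ be the set of $\xi\in\fg^{I_s}$ such that
\begin{equation}\label{blind}
\int D_\xi\chi(a)\,P_s(Y\mid ga)\,da=0
\end{equation}
for all $\chi\in C_c^\infty(U^\epsilon)$ and all Borel sets $Y$. Write $\fh_s=\fh_s^0$. For a smooth kernel, (\ref{blind}) says that the derivative of the law along $\xi$ vanishes.

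\begin{lemma}\label{l1}
(a) $\fh_s^\epsilon$ is a Lie subalgebra of $\fg^{I_s}$ and contains $(A_iX)_i$ for every $X\in\fg$.

(b) $\fh_s^\epsilon=\fh_s$ for all small $\epsilon$.

(c) If $\xi\in\fh_s$ and $\epsilon>0$, then for every small $t$ we have $P_s(\cdot\mid ge^{t\xi}a)=P_s(\cdot\mid ga)$ for almost every $a\in U^\epsilon$.
\end{lemma}

\begin{proof}
Put $F(a)=P_s(Y\mid ga)$. Invariance of Haar measure gives
\begin{equation}\label{shift}
\int\chi(a)F(e^{t\xi}a)\,da=\int\chi(e^{-t\xi}a)F(a)\,da .
\end{equation}

(a) Each $D_\eta$ maps $C_c^\infty(U^\epsilon)$ into itself, so (\ref{blind}) is preserved by brackets. If $\xi_i=A_iX$, then $g_ie^{t\xi_i}a_i=e^{tX}g_ia_i$. The left side of (\ref{shift}) is then constant by Assumption~\ref{a1}, and differentiation gives (\ref{blind}).

(b) As $\epsilon$ decreases to zero, these finite-dimensional spaces decrease, and their intersection is $\fh_s$.

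(c) The closure of $U^\epsilon$ is a compact subset of $U$. For small $t$, all the functions $\chi_t(a)=\chi(e^{-t\xi}a)$ with $\chi\in C_c^\infty(U^\epsilon)$ are therefore supported in $U$. The derivative of (\ref{shift}) is $-\int F\,D_\xi\chi_t=0$. Hence $F(e^{t\xi}a)=F(a)$ almost everywhere on $U^\epsilon$. Apply this to the countably many rational boxes $Y$.
\end{proof}

\section{Relative localization}
This section constructs the observation equation and determines which constraints it contains.

\subsection{Unified relative localization model}
Fix a sensor $s$ and put $\rho=\prod_{i\in I_s}\rho_i$. For a frequency $\vartheta=(\vartheta_0,\vartheta_1,\vartheta_2)$, define the feature
\[
\varphi_\vartheta(a,y)=\cos\!\big(\vartheta_0+\vartheta_1^T\operatorname{vec}a+\vartheta_2^T\arctan y\big).
\]
Here $\operatorname{vec}a$ lists the entries of the homogeneous matrices $a_i$, $i\in I_s$, and $\arctan$ acts entrywise. Define a row vector $w_\vartheta(a,y)$ by
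\begin{equation}\label{reg}
w_\vartheta\,\xi=\rho^{-1}D_\xi(\rho\varphi_\vartheta)
=D_\xi\varphi_\vartheta+\varphi_\vartheta D_\xi\log\rho .
\end{equation}
The owner computes it from the reading and the odometry alone.

The owner draws $r_s=n(|I_s|-1)$ independent standard Gaussian frequencies once and keeps them fixed. Stacking the corresponding rows at instant $k$ gives a matrix $w_s(k)$. By (\ref{fisher}), its second moment has a bound that does not depend on $P_s$. Let $W_s=\E\,w_s(k)$, and split it into blocks $W_{s,i}\in\R^{r_s\times n}$, $i\in I_s$. All expectations are taken with the frequencies fixed.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}, every choice of frequencies gives $\fh_s\subseteq\ker W_s$. In particular,
\begin{equation}\label{obs}
\sum_{i\in I_s}W_{s,i}A_i=0 .
\end{equation}
For almost every choice of frequencies, $\ker W_s=\fh_s$.
\end{theorem}

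\begin{proof}
Fix $\xi$. For a smooth function $f$ of the Euclidean variables $(\operatorname{vec}a,\arctan y)$, let
\[
T_\xi(f)=\iint D_\xi(\rho f)\,P_s(dy\mid ga)\,da .
\]
This is a compactly supported distribution of order at most one. Since $D_\xi\rho=0$ wherever $\rho=0$, we have $T_\xi(\varphi_\vartheta)=\E\,w_\vartheta\xi$. This function of $\vartheta$ is real analytic. It vanishes identically exactly when the Fourier transform of $T_\xi$ does, that is, when $T_\xi=0$.

We claim that $T_\xi=0$ if and only if $\xi\in\fh_s$. Suppose that $T_\xi=0$, and take
\[
f=(\chi/\rho)(a)\,u(\arctan y)
\]
with $\chi\in C_c^\infty(U)$ and $u$ smooth. The factor $\chi/\rho$ extends smoothly to the ambient space, because $G^{I_s}$ is a closed submanifold. The finite signed measure in $Y$ defined by the left side of (\ref{blind}) therefore annihilates every $u(\arctan y)$. So this measure is zero, and $\xi\in\fh_s$.

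Conversely, let $\xi\in\fh_s$ and $f=v(a)u(\arctan y)$. Choose a smooth $\theta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The functions $\chi_\epsilon=\theta(\rho/\epsilon)\rho v$ belong to $C_c^\infty(U)$. As $\epsilon\to0$, their derivatives $D_\xi\chi_\epsilon$ converge boundedly and pointwise to $D_\xi(\rho v)$. Thus (\ref{blind}) gives $T_\xi(f)=0$. Complex exponentials are products of this form, so $T_\xi=0$.

The claim shows that $\fh_s\subseteq\ker W_s$, and Lemma~\ref{l1}(a) gives (\ref{obs}).

Now draw the frequencies one at a time. Suppose that the common kernel of the rows obtained so far contains some $\xi\notin\fh_s$. Then $T_\xi(\varphi_\vartheta)$ is a nonzero analytic function of $\vartheta$, so the next row almost surely reduces the kernel. Since $\dim\fh_s\ge n$, the kernel equals $\fh_s$ after $n|I_s|-n$ draws.
\end{proof}

\begin{remark}
For a scope $\{i,j\}$, the blocks are square, and (\ref{obs}) becomes
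\[
W_{s,i}+W_{s,j}\Theta_{ij}=0,\qquad \Theta_{ij}=\Ad_{\bar g_j^{-1}\bar g_i}.
\]
The proof of Theorem~\ref{t2} below shows that $W_{s,j}$ is almost surely invertible whenever the sensor responds to relative position (horizontal position if $d=2$). RL then has the closed form $\Theta_{ij}=-W_{s,j}^{-1}W_{s,i}$. It takes six features in the spatial model and three in the others, whatever the sensor.
\end{remark}

\subsection{Observation equation for the height}
Equation (\ref{obs}) omits the heights of the yaw model. This is unavoidable, but a little qualitative knowledge restores them.

Consider a scope $\{i,j\}$ and let $r=p_j-p_i$. The sensor is of \emph{range type} if its law depends only on $|r|$. It is of \emph{bearing type} if its law depends only on the direction of $r$ in the owner's body frame. In both cases the dependence itself remains unknown. Put $M=e_1e_3^T-e_3e_1^T$ for range type and $M=I_3$ for bearing type.

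Write $r=r^\circ+(h_j-h_i)e_3$, where $r^\circ$ is determined by the odometry and by $\bar g_i,\bar g_j$. Let $R_j$ be the rotation of $g_j$ and $z_j$ the translation of $a_j$, and put
\[
u=\rho^{-1}R_j\nabla_{z_j}(\rho\varphi_\vartheta).
\]

\begin{proposition}\label{height}
Consider the yaw model under Assumptions~\ref{a1} and~\ref{a2}.

(a) Every choice of $h_1',\dots,h_N'$ occurs in a hypothesis that gives the same laws as the truth at all waypoints.

(b) A sensor of range or bearing type satisfies
\begin{equation}\label{heq}
(h_j-h_i)\,\E[(Me_3)^Tu]=-\E[(Mr^\circ)^Tu+\varphi_\vartheta\tr M].
\end{equation}
The coefficient on the left is nonzero for almost every $\vartheta$ if the law depends on the position of $j$ (range type) or on its height (bearing type). Dependence means that the corresponding distributional derivative does not vanish on $U$.
\end{proposition}

\begin{proof}
(a) Let $z$ be the tuple of vertical translations by $h_i'-h_i$, with $z_0=I$. These commute with all of $G$. Take $g'=gz$ and $P_s'(\cdot\mid x)=P_s(\cdot\mid xz^{-1})$.

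(b) Fix $a_i$ and the heading of $j$, and use $r$ as the coordinate in place of $z_j$. Then $\nabla_r=R_j\nabla_{z_j}$. The law is unchanged by $r\mapsto e^{tM}r$, so
\[
\iint e^{t\tr M}(\rho\varphi_\vartheta)(e^{tM}r,y)\,P_s(dy\mid r)\,dr
\]
does not depend on $t$. Differentiating at $t=0$ and integrating over the remaining coordinates gives (\ref{heq}).

By the Fourier argument of Theorem~\ref{t1}, the coefficient is nonzero for almost every $\vartheta$ unless the derivative of the law along $Me_3$ vanishes on $U$. For bearing type, $Me_3=e_3$. For range type, $Me_3=e_1$, and all infinitesimal rotations of $r$ annihilate the law. If the derivative along $e_1$ vanished, commutators with these rotations would make the derivatives along $e_2$ and $e_3$ vanish too.
\end{proof}

\section{Integrated cooperative localization}
We now combine the equations of all sensors. We first decide when they determine the poses, and then solve them in a distributed way.

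\subsection{Localizability condition}
Let $\mathbb K=\R$ if $d=3$. If $d=2$, let $\mathbb K=\mathbb C$ and identify the horizontal plane with $\mathbb C$. A \emph{pattern} $\alpha\in\mathbb K^V$ is \emph{invisible} to sensor $s$ if
\[
\big(A_j(0,\alpha_jv)\big)_{j\in I_s}\in\fh_s\quad\text{for all }v\in\R^d .
\]
In words, the sensor does not notice when each robot $j$ translates with velocity $\alpha_jv$. The invisible patterns form a $\mathbb K$-linear space that contains the constants.

Call $s$ \emph{position-sensitive} if only patterns that are constant on $I_s$ are invisible to it. Call it \emph{position-blind} if all patterns are invisible. By counting dimensions, every two-robot sensor is one or the other.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1} and~\ref{a2} hold. For almost every choice of frequencies, the following are equivalent for each robot $i$.

(a) Robot $i$ is localizable without models.

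(b) Robot $i$ is locally localizable with models.

(c) Every solution in real $n\times n$ matrices of
\begin{equation}\label{sys}
\hat A_0=I,\qquad\sum_{j\in I_s}W_{s,j}\hat A_j=0\quad\text{for all }s
\end{equation}
has $\hat A_i=A_i$.

(d) Every pattern that has $\alpha_0=0$ and is invisible to all sensors has $\alpha_i=0$.
\end{theorem}

\begin{proof}
Let $\fh$ be the set of $\xi\in\fg^V$ whose restriction to each $I_s$ lies in $\fh_s$. It is a Lie algebra by Lemma~\ref{l1}, and $\fk=\{\xi\in\fh:\xi_0=0\}$ is an ideal of it. We compare each statement with
\begin{equation}\label{K}
\xi_i=0\quad\text{for all }\xi\in\fk .
\end{equation}

\emph{Statement (c).} By Theorem~\ref{t1}, $\hat A$ solves (\ref{sys}) exactly when every column of the stacked matrix $\hat A-A$ lies in $\fk$. So (c) is equivalent to (\ref{K}).

\emph{Statements (a) and (b).} Clearly (a) implies (b). Suppose that $\xi\in\fk$ and $\xi_i\ne0$. For any $\epsilon>0$ and all small $t\neq0$, Lemma~\ref{l1}(c) shows that $(ge^{t\xi},P)$ is $\epsilon$-equivalent to the truth. This hypothesis changes $\bar g_i$. Hence (b) implies (\ref{K}).

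Now assume (\ref{K}), and choose $\epsilon>0$ with $\fh_s^\epsilon=\fh_s$ for all $s$. An $\epsilon$-equivalent hypothesis $(g',P')$ defines the same algebras $\fh_s^\epsilon$. Applying Lemma~\ref{l1}(a) to it gives $(A_j'X)_j\in\fh$ for every $X$. Therefore $(A_j'X-A_jX)_j\in\fk$. It follows that $A_i'=A_i$, which proves (a).

\emph{Statement (d).} Condition (\ref{K}) implies (d) by definition. For the converse, apply the automorphism $A_j^{-1}$ to the $j$th entry of every tuple, and keep the names $\fh$ and $\fk$. Now $\fh$ contains all constant tuples $\underline X=(X,\dots,X)$. Suppose that $\xi\in\fk$ and $\xi_i\ne0$, and write $\xi_j=(\omega_j,v_j)$. We first find $\eta\in\fk$ whose entries are all translations, with $\eta_i\ne0$.

If $d=2$, all brackets are translations and $\fg$ has trivial center. So $\eta=[\xi,\underline X]$ works for a suitable $X$.

If $d=3$ and $\omega_i\neq0$, take $\eta=[\xi,\underline X]$ with $X=(0,u)$ and $\omega_i\times u\ne0$.

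If $d=3$ and $\omega_i=0$, choose $X=(u,0)$ with $v_i\times u\ne0$, and put
\[
q(\lambda)=\lambda\prod_{j:\,\omega_j\ne0}(\lambda^2+|\omega_j|^2),\qquad
\eta=q(\ad_\xi)\underline X .
\]
Then $\eta\in\fk$, because $q(0)=0$. The rotational part of $\eta_j$ is $q([\omega_j]_\times)u=0$. Since $\ad_{\xi_i}^2=0$, we have $\eta_i=q'(0)(0,v_i\times u)\ne0$.

Write $\eta_j=(0,u_j)$. By taking brackets with constant rotations, we may apply any skew-symmetric matrix to all the $u_j$ at once and remain in $\fk$. The same is then true of the associative algebra generated by these matrices. For $d=2$ this algebra is $\mathbb C$, so $\alpha_j=u_j$ is invisible to all sensors. For $d=3$ it is $\R^{3\times3}$. Applying the matrices $vu_i^T$ shows that $\alpha_j=u_i^Tu_j$ is invisible to all sensors. In both cases $\alpha_0=0$ and $\alpha_i\ne0$, so (d) fails.
\end{proof}

From now on we simply call such a robot \emph{localizable}. Join two robots by an undirected edge when they lie in the scope of a common position-sensitive sensor.

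\begin{corollary}\label{cor}
Every robot in the anchor's component of this graph is localizable. Suppose that each sensor is position-sensitive or position-blind, as is always the case for two-robot sensors. Then no other robot is localizable, even locally and with perfect models.
\end{corollary}

\begin{proof}
A pattern invisible to all sensors is constant on each component. Under the additional hypothesis, the indicator of any component is invisible to all sensors. Apply Theorem~\ref{t2}.
\end{proof}

\subsection{Cooperative localization estimator}
The owner of sensor $s$ maintains the running mean $\hat W_s(k)=k^{-1}\sum_{l\le k}w_s(l)$ and forms the residual
\[
E_s(k)=\sum_{j\in I_s}\hat W_{s,j}(k)\hat A_j(k).
\]
Let $\delta_i\ge1$ be the number of scopes containing robot $i$. The anchor keeps $\hat A_0=I$, and every other robot updates
\begin{equation}\label{est}
\hat A_i(k+1)=\hat A_i(k)-\frac1{\delta_i}\sum_{s:\,i\in I_s}
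\frac{\hat W_{s,i}(k)^TE_s(k)}{1+\|\hat W_s(k)\|^2}.
\end{equation}
This is a normalized gradient step for (\ref{sys}). It needs no global parameter, and the number of stored variables does not grow with $k$.

Define the symmetric data matrix $S(k)\in\R^{nN\times nN}$ by
\[
\xi^TS(k)\xi=\sum_s\frac{|\hat W_s(k)\xi|^2}{1+\|\hat W_s(k)\|^2},\qquad\xi_0=0 .
\]

\subsection{Convergence analysis}
\begin{theorem}\label{t3}
Let Assumption~\ref{a2} hold, and start (\ref{est}) from any initial values.

(a) Suppose that Assumption~\ref{a1} holds and every robot is localizable. Then, for almost every choice of frequencies, $\|\hat A_i(k)-A_i\|$ is $O_P(k^{-1/2})$ and almost surely $o(k^{-1/2}\log k)$.

(b) Suppose instead that the kernels may change with $k$ and with the entire past, each remaining invariant under common motions. Then the almost sure rate holds on the event $\liminf_k\lambda_{\min}(S(k))>0$.
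\end{theorem}

\begin{proof}
Stack the errors $\hat A_i-A_i$, $i\ge1$, into $\tilde A$, and let $\Delta=\operatorname{diag}(\delta_iI_n)$. Put
\[
\mu(k)=\sum_s\Big\|\sum_{j\in I_s}\hat W_{s,j}(k)A_j\Big\| .
\]
Then (\ref{est}) reads
\begin{equation}\label{rec}
\tilde A(k+1)=\big(I-\Delta^{-1}S(k)\big)\tilde A(k)-\Delta^{-1}b(k),
\end{equation}
where $\|b(k)\|\le\mu(k)$.

Apply (\ref{obs}) conditionally on the past. In both (a) and (b), it shows that the matrices $\zeta(l)=\sum_jw_{s,j}(l)A_j$ are martingale differences. Their second moments are uniformly bounded, so $\E\mu(k)=O(k^{-1/2})$. The martingale $\sum_{l\ge2}\zeta(l)/(\sqrt l\log l)$ is bounded in $L^2$ and hence converges. Kronecker's lemma gives $\mu(k)=o(k^{-1/2}\log k)$ almost surely.

The definition of $S$ gives $0\preceq S(k)\preceq\Delta$. On the event in (b), there are thus $k_0$ and $q<1$ such that the spectrum of $I-\Delta^{-1/2}S(k)\Delta^{-1/2}$ lies in $[0,q]$ for all $k\ge k_0$. With $e(k)=\|\Delta^{1/2}\tilde A(k)\|$, we obtain
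\begin{equation}\label{conv}
e(k)\le q^{k-k_0}e(k_0)+\sum_{l=1}^{k-1}q^{k-1-l}\mu(l).
\end{equation}
This proves (b).

In case (a), the strong law of large numbers gives $\hat W_s(k)\to W_s$. So $S(k)$ converges to a deterministic matrix, whose kernel is $\fk$ by Theorem~\ref{t1}. By (\ref{K}), $\fk=0$. The event in (b) therefore has probability one, and $q$ can be chosen deterministic. The sum in (\ref{conv}) then has mean $O(k^{-1/2})$, which completes the proof.
\end{proof}

By (\ref{adj}), the estimates of $\bar g_i$ converge at the same rates. Part (b) shows that aging, damage or replacement of a sensor cannot bias the limit while the data remain informative. None of these changes has to be detected.

\subsection{Accuracy analysis}
We finally compare with an observer who knows all the sensor models. In this subsection all readings are stacked into one sensor with scope $V$, whose kernel $P$ is required to satisfy Assumption~\ref{a1}. In the yaw model we absorb the heights into $P$, as in Proposition~\ref{height}(a). The observer we compare with thus knows the heights as well, and $g_i=\bar g_i$.

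Let $\nu$ be a smooth, compactly supported density on $G^V$, describing the formations to be visited. For $\eta\in\fg^V$ with $\eta_0=0$, let $Q_\eta$ be the law of $(b,y)$ when $b\sim\nu$ and $y\sim P(\cdot\mid e^\eta b)$. We use the usual regularity condition for the Cram\'er--Rao bound \cite[Ch.~7]{vdv}.

\begin{assumption}\label{a3}
There is a score $\sigma\in L^2(Q_0;\R^{nN})$ with
\[
\int\Big(\sqrt{dQ_\eta}-\sqrt{dQ_0}-\tfrac12\eta^T\sigma\sqrt{dQ_0}\Big)^2=o(|\eta|^2),
\]
and the Fisher information $J=\E_0\,\sigma\sigma^T$ is positive definite.
\end{assumption}

Let $\mathcal C\subset SE(d)$ be a finite set of common motions. Given preliminary estimates $\hat g_i$, the swarm repeatedly draws $b\sim\nu$ and an independent uniform $c\in\mathcal C$, and moves to
\begin{equation}\label{design}
a_i=\hat g_i^{-1}c\,b_i .
\end{equation}
These waypoints need not lie in $U$.

Write $g_i=e^{\eta_i}\hat g_i$ and $\Lambda_c=I_N\otimes\Ad_{c^{-1}}$. Then $c^{-1}x=e^{\Lambda_c\eta}b$. So, given $c$, the pair $(b,y)$ has law $Q_{\Lambda_c\eta}$. With $P$ known, the Fisher information per reading at $\eta=0$ is therefore
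\[
\bar J=\E_c[\Lambda_c^TJ\Lambda_c].
\]
The Cram\'er--Rao bound for $k$ readings of this motion is $\bar J^{-1}/k$. Put $\bar\Lambda=\E_c\Lambda_c$, $\tilde\Lambda_c=\Lambda_c-\bar\Lambda$, and
\[
H=\E_c[\tilde\Lambda_c^TJ\tilde\Lambda_c]=\bar J-\bar\Lambda^TJ\bar\Lambda .
\]

\begin{theorem}\label{t4}
There is a two-stage procedure, not depending on $P$, with the following property. Suppose that Assumptions~\ref{a1} and~\ref{a3} hold, that every robot is localizable under the excitation of Assumption~\ref{a2}, and that $H\succ0$. Then its estimates $\hat g^+$ after $k$ readings satisfy
\[
\sqrt k\,\big(\log(\hat g_i^+g_i^{-1})\big)_{i\ge1}\ \Rightarrow\ \mathcal N(0,H^{-1}).
\]

(a) In the spatial model, let $\mathcal C$ consist of the identity and the half-turns about the three coordinate axes. Then $H=\bar J$, so the known-model bound is attained. Moreover, $\tr\bar J^{-1}\le\tr J^{-1}$.

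(b) If $d=2$, let $\mathcal C$ consist of the four maps $p\mapsto\pm p\pm\ell e_1$ with $\ell>0$. Then $H\succ0$ and
\[
H\succeq\Big(1-\frac{\kappa}{1+\ell^2}\Big)\bar J,
\]
where $\kappa$ is the condition number of $J$.
\end{theorem}

\begin{proof}
\emph{The procedure.} Spend $\lceil k^{2/3}\rceil$ readings on (\ref{est}) to obtain $\hat g$. Use (\ref{design}) for the remaining $k'\sim k$ readings.

Enumerate the monomials in $(\operatorname{vec}b,\arctan y)$. Scale each so that it and its first two derivatives in $b$ are bounded by one on a fixed compact neighborhood of the support of $\nu$. Let $\Phi$ be the vector of the first $L=\lceil\log k\rceil$ of them. Let $\hat\Sigma$ and $\hat\Gamma$ be the second-stage sample means of $\Phi\Phi^T$ and of the matrix $\xi\mapsto-\nu^{-1}D_\xi(\nu\Phi)$. Define
\begin{align*}
\hat B&=\hat\Gamma^T(\hat\Sigma+I/L)^{-1},\qquad
\hat H=\E_c[\tilde\Lambda_c^T\hat B\hat\Gamma\Lambda_c],\\
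\hat\eta&=\hat H^{-1}\frac1{k'}\sum_{l}\tilde\Lambda_{c(l)}^T\hat B\,\Phi(b(l),y(l)).
\end{align*}
Set $\hat\eta=0$ if $\hat H$ is singular, and output $\hat g_i^+=e^{\hat\eta_i}\hat g_i$.

By Theorem~\ref{t3}, $|\eta|\le k^{-0.3}$ with probability tending to one. Conditioning on the first stage, it suffices to treat deterministic sequences $\eta$ that obey this bound. Below, $\tilde O$ hides powers of $\log k$.

\emph{Approximation of the score.} A change of variables gives
\begin{equation}\label{smooth}
\E_\eta f=\iint(\nu f)(e^{-\eta}b,y)\,P(dy\mid b)\,db .
\end{equation}
Derivatives in $\eta$ thus fall on $\nu f$ and not on $P$. Hence
\[
\E_\eta\Phi=\E_0\Phi+\Gamma\eta+\tilde O(|\eta|^2),\qquad
\Gamma\xi=-\E_0[\nu^{-1}D_\xi(\nu\Phi)].
\]
For bounded $f$, factor $dQ_\eta-dQ_0$ as a difference of squares and use Assumption~\ref{a3}. This gives $\E_\eta f-\E_0f=\eta^T\E_0[f\sigma]+o(|\eta|)$. Therefore $\Gamma=\E_0[\Phi\sigma^T]$.

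Let $\Sigma=\E_0\Phi\Phi^T$ and $B=\Gamma^T(\Sigma+I/L)^{-1}$. This matrix minimizes $\E_0|\sigma-B\Phi|^2+\|B\|^2/L$. The monomials span a dense subspace of $L^2(Q_0)$, so the minimum tends to zero. Thus $B\Phi\to\sigma$ in $L^2(Q_0)$, and
\begin{equation}\label{lim}
B\Gamma\to J,\qquad B\Sigma B^T\to J .
\end{equation}

By (\ref{smooth}), the biases of $\hat\Gamma$ and $\hat\Sigma$ are $\tilde O(|\eta|)$. Their fluctuations are $\tilde O_P(k^{-1/2})$, since (\ref{fisher}) also holds for $\nu$. Both regularized inverses have operator norm at most $L$. Hence $\hat\Gamma-\Gamma$ and $\hat B-B$ are $\tilde O_P(k^{-0.3})$. With (\ref{lim}), this gives $\hat H\to H$ in probability.

\emph{Expansion.} For $c\in\mathcal C$ let $m_c=k'^{-1}\sum_{l:\,c(l)=c}\Phi(b(l),y(l))$. Then
\[
m_c=|\mathcal C|^{-1}\big(\E_0\Phi+\Gamma\Lambda_c\eta\big)+\zeta_c+\tilde O(k^{-0.6}),
\]
where $\zeta_c=m_c-\E m_c=\tilde O_P(k^{-1/2})$. Substitute this into $\hat H\hat\eta=\sum_c\tilde\Lambda_c^T\hat Bm_c$. The term containing $\E_0\Phi$ cancels exactly, because $\sum_c\tilde\Lambda_c=0$. Replacing $\Gamma$ by $\hat\Gamma$ in the next term, and $\hat B$ by $B$ in the noise term, yields
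\[
\hat H(\hat\eta-\eta)=\sum_c\tilde\Lambda_c^TB\zeta_c+\tilde O_P(k^{-0.6}).
\]
The sum is the centered mean of $k'$ independent copies of $\tilde\Lambda_c^TB\Phi$. These vectors are bounded by a power of $\log k$. By (\ref{smooth}) and (\ref{lim}), their mean tends to zero and their covariance tends to $H$. The Lindeberg central limit theorem gives $\sqrt k(\hat\eta-\eta)\Rightarrow\mathcal N(0,H^{-1})$. Finally,
\[
\log(e^{\hat\eta_i}e^{-\eta_i})=\hat\eta_i-\eta_i+O(|\eta|\,|\hat\eta-\eta|),
\]
which proves the main assertion.

\emph{Part (a).} The four rotation matrices sum to zero, and $\Lambda_c=I_N\otimes\operatorname{diag}(c,c)$. So $\bar\Lambda=0$ and $H=\bar J$. Each $\Lambda_c$ is orthogonal, and the trace inequality follows from convexity of $J\mapsto\tr J^{-1}$.

\emph{Part (b).} Here $\Ad_{c^{-1}}(\omega,v)=(\omega,\pm(v\pm\ell\omega e_2))$, with independent signs. For a stacked vector $\xi=(\omega,v)$, we get $|\bar\Lambda\xi|^2=|\omega|^2$ and $\E_c|\tilde\Lambda_c\xi|^2=|v|^2+\ell^2|\omega|^2$. Hence $H\succ0$. Moreover,
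\begin{align*}
\xi^T\bar\Lambda^TJ\bar\Lambda\xi&\le\lambda_{\max}(J)|\omega|^2,\\
\xi^T\bar J\xi&\ge\lambda_{\min}(J)(1+\ell^2)|\omega|^2,
\end{align*}
and the bound follows.
\end{proof}

\section{Applications}
\subsection{Ranges, bearings and relative positions}
Consider the yaw model with a weakly connected graph of the three sensors of \cite{ze}. These sensors are position-sensitive, so Theorem~\ref{t3} recovers all headings and horizontal positions. The norm of a relative position is a reading of range type, so Proposition~\ref{height} applies to every link.

Both expectations in (\ref{heq}) are polynomials in the entries of $\bar g_i$ and $\bar g_j$. Their coefficients are means of computable quantities of finite variance. Substituting running means and the estimates of $\bar g$ gives each height difference at the rates of Theorem~\ref{t3}(a). Summing along a spanning tree gives the heights.

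The complete pose is thus recovered without a separate rank assumption. This remains true when the ranges and bearings pass through unknown noisy channels. The channels need only preserve some dependence on range, and on both horizontal position and height in the case of bearings.

\subsection{Anonymous and multi-robot measurements}
Let robot $i$ observe a single bit,
\[
y=\mathbf 1\{f(p)+\text{noise}>0\},
\]
where the noise has an unknown positive continuous density and is independent of the poses and the past. Assume that the robots cannot collide at waypoints in $U$. First let
\[
f(p)=\sum_{j\in I_s\setminus\{i\}}\psi_j(|p_j-p_i|),
\]
where the $\psi_j$ are unknown $C^1$ functions with nowhere vanishing derivatives. This includes a range, the logarithm of a ratio of distances, and the total power received from anonymous emitters.

Such a sensor is position-sensitive. To see this, let $\alpha$ be invisible, and subtract a constant so that $\alpha_i=0$. Then $\sum_j\overline{\alpha_j}\,u_j=0$ on $U$, where $u_j=\nabla_{p_j}f$, projected horizontally if $d=2$. Move robot $j$ alone. Only $u_j$ changes, and it is not constant, because it is a nonzero multiple of the correspondingly projected vector $p_j-p_i$. Hence $\alpha_j=0$.

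Taking $i=0$ and $I_s=V$, we conclude that one such bit per instant, together with odometry, determines $\bar g_j$ for every robot in the swarm.

Next let $f$ be the angle at robot $i$ between robots $j$ and $l$, in the spatial model. At noncollinear configurations, $\nabla_{p_j}f$ and $\nabla_{p_l}f$ are linearly independent. This sensor is therefore position-sensitive as well. By Corollary~\ref{cor}, any connected family of such triples covering the swarm suffices for CL, with no rigidity condition.

\section{Conclusion}
With exact odometry and random excitation, invariance under common motions is all that CL needs to know about a relative sensor, apart from the heights of the yaw model. It gives a linear equation that determines every $\bar g_i$ that perfect models determine locally. For regular likelihoods and suitable motions in $SE(3)$, the asymptotic accuracy of perfect models is attained too.

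The results are asymptotic, and no simulations are reported. The constants depend on the sensors, the features and the size of the excitation, and they can be large. Finite-sample bounds and readings that depend on the environment remain open.

\appendices
\section{Pseudocode of the proposed method}
Each owner first draws its frequencies. At every instant, the swarm then performs these steps.
\begin{enumerate}
\item Robot $i$ moves to a waypoint drawn from $\rho_i$. It sends $a_i$, the gradient of $\log\rho_i$ at $a_i$, and $\hat A_i$ to the owners whose scopes contain it.
\item Each owner takes a reading, evaluates (\ref{reg}), and updates $\hat W_s$ and $E_s$.
\item Each owner returns to robot $i$ its summand in (\ref{est}).
\item Each robot $i\ne0$ applies (\ref{est}) and reads its pose from (\ref{adj}).
\end{enumerate}

\section{Discussion on odometry errors}
\emph{Waypoint errors.} Suppose that robot $i$ reaches $g_ia_i\varepsilon_i$ instead of $g_ia_i$. Let the tuple $\varepsilon$ be identically distributed over time and independent of the waypoints and the past. The effective kernel $\E P_s(\cdot\mid x\varepsilon)$ still satisfies Assumption~\ref{a1}, so the results apply to it unchanged.

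\emph{Unknown scale.} Suppose that the true translations of robot $i$ are $\lambda_i>0$ times the reported ones, with $\lambda_0=1$. Rescaling translations is an automorphism of $G$. Its effect on (\ref{obs}) is to divide the lower block row of $A_i$ in (\ref{adj}) by $\lambda_i$. The estimator (\ref{est}) places no constraint on $\hat A_i$, so it recovers $\lambda_i$ together with $\bar g_i$.

\emph{Drift.} Suppose that $g(k)$ is determined by the past, that $A(k)$ is uniformly bounded, and that $\|A(k+1)-A(k)\|\le\gamma<1$. Use $\hat W_s(k)=\sum_{l\le k}\beta(1-\beta)^{k-l}w_s(l)$, and write
\[
w_s(l)A(k)=w_s(l)A(l)+w_s(l)\big(A(k)-A(l)\big).
\]
The first terms are martingale differences, so $\E\mu(k)=O(\sqrt\beta+\gamma/\beta)$. This is $O(\gamma^{1/3})$ for $\beta=\gamma^{2/3}$. The recursion (\ref{rec}) gains a term of size $O(\gamma)$. As long as $S(k)\succeq\lambda I$ for a fixed $\lambda>0$, the error is therefore at most a geometrically decaying term plus a random variable of mean $O(\gamma^{1/3}/\lambda)$. This lower bound on $S(k)$ can be monitored from data, but we do not prove that it persists under drift.

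\end{document}
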